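\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE\bf Simulation-based optimisation of mass action networks with conservation laws: a toric dichotomy for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameters of reaction networks are often estimated from steady state data. Fiedler, Theis and Hasenauer solve such problems by simulating a gradient flow whose sensitivities are computed with the Moore--Penrose pseudoinverse. They analyse isolated steady states and expect convergence to a point even without identifiability. This article determines how far that expectation extends when conservation laws are left in the model. We consider mass action networks that have a stable positive steady state and in which all rate constants are estimated. Every bounded run approaching only stable positive steady states converges, for every analytic objective function, if and only if the network is toric, a condition which can be checked by linear algebra. For every other network we construct a least squares fit, with parameter-dependent polynomial weights, in which the objective function tends to zero while the parameters move forever. This happens for every positive retraction factor and for almost every start in an open set, and it persists under perturbations of weights and data. Two species and three reactions suffice. For larger networks and smooth weights, the estimates can accumulate on a torus of any dimension.
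\end{abstract}

\section{Introduction}

Biochemical processes are commonly described by ordinary differential equations (ODEs) $dx/dt=f(\theta,x)$, with states $x\in\R^{n_x}$ and unknown parameters $\theta\in\R^{n_\theta}$. Fitting such a model to stationary measurements leads to the problem
\begin{equation}
\min_{\theta,x}\ J(\theta,x)\qquad\text{s.t.}\quad f(\theta,x)=0.
\label{eq:problem}
\end{equation}
Fiedler, Theis and Hasenauer~\cite{FTH} proposed to solve it by simulating
\begin{equation}
\begin{aligned}
\theta'&=-Pg, & g&=\nabla_\theta J+\hat S^T\nabla_xJ,\\
x'&=\hat S\theta'+\lambda f,\qquad & \hat S&=-(\nabla_xf)^+\,\nabla_\theta f.
\end{aligned}
\label{eq:flow}
\end{equation}
The prime denotes the derivative in the simulation time $r$, the superscript $+$ the Moore--Penrose pseudoinverse, and $\lambda>0$ the retraction factor. In~\cite{FTH} the matrix $P$ is the identity. We allow any symmetric positive definite $P(\theta,x)$ with analytic entries. This covers logarithmic parameters, for which $P=\diag(\theta)^2$.

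The local convergence theorem in~\cite{FTH} assumes an isolated, exponentially stable steady state and identifiable parameters. Its authors leave the non-identifiable case open, and their experiments suggest that the method always returns some point of the non-identifiable set. The method was developed further in~\cite{Fiedler2016} and carried over to partial differential equations in~\cite{Boiger}. Picallo, Bolognani and D\"orfler~\cite{Picallo} showed that couplings of this type preserve local stability without any separation of time scales, and global stability under contraction assumptions. All these analyses concern isolated steady states.

Many reaction networks, however, conserve total amounts of substance. If the totals are unknown, problem~\eqref{eq:problem} is still meaningful, but the steady states form continua and $\nabla_xf$ is singular everywhere. Because of the pseudoinverse, the method~\eqref{eq:flow} remains well defined and can be run unchanged. Two lines of work indicate what may go wrong. In robotics, pseudoinverse control need not be repeatable~\cite{Klein}, because the permitted directions of motion need not be integrable~\cite{Shamir}. In real analytic geometry, Dinh, Kurdyka and Orro~\cite{DKO} showed that the convergence theorem of {\L}ojasiewicz~\cite{Loj} can fail for gradient flows restricted to such directions. They found polynomials with a trajectory accumulating on a closed curve, and proved that this is exceptional for the class of distributions they study.

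In the following, we settle the question for mass action networks that have a stable positive steady state and in which all rate constants are estimated. We consider bounded runs whose accumulation points are stable positive steady states.
\begin{itemize}
\item If the network is \emph{toric}, meaning that its stable steady states are locally related by rescalings of the concentrations, then every such run converges for every analytic $J$ (Theorem~\ref{thm:toric}).
\item If the network is not toric, there is a least squares fit with parameter-dependent weights for which $J\to0$ while $\theta$ has no limit (Theorem~\ref{thm:nontoric}).
\end{itemize}
The second statement is the main result. It holds for \emph{every} non-toric network of this class, and the failure is not exceptional: it occurs for an open set of weights and data, and for almost all starts in an open set. The proof rests on a formula for the drift of the parameters along the non-identifiable set (Theorem~\ref{thm:drift}). Networks without conservation laws are toric, so our examples lie outside the assumptions of~\cite{FTH}. They show where an extension of its theorem has to stop.

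\section{Geometry of the pseudoinverse sensitivity}
\label{sec:geometry}

We first describe the directions in which the optimiser can move. A mass action network with stoichiometric matrix $N$ and reactant matrix $Y$, both of size $n_x\times n_\theta$, has the vector field
\[
f(\theta,x)=Nv,\qquad v_j=\theta_j\prod_i x_i^{Y_{ij}}.
\]
Rate constants and concentrations are positive throughout, and we write $z=(\theta,x)$. The Jacobians are
\begin{equation}
\nabla_xf=N\diag(v)Y^T\diag(x)^{-1},\qquad
\nabla_\theta f=N\diag(v)\diag(\theta)^{-1}.
\label{eq:jac}
\end{equation}
Let $\cR=\im N$ and $s=\dim\cR$. The network has $d=n_x-s$ independent linear conservation laws.

Let $U$ be the open set of positive points $z$ at which all eigenvalues of $\nabla_xf|_{\cR}$ have negative real part. A \emph{stable steady state} is a point of $U$ with $f=0$. On $U$, both Jacobians have image $\cR$. Their rank is therefore constant, $\hat S$ is analytic, and
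\begin{equation}
\nabla_xf\,\hat S=-\nabla_\theta f,\qquad
\ker\hat S=\ker\nabla_\theta f,\qquad
\im\hat S=(\ker\nabla_xf)^\perp.
\label{eq:S}
\end{equation}
Along a solution of~\eqref{eq:flow} in $U$, we obtain
\begin{equation}
f'=\lambda\,\nabla_xf\,f,\qquad J'=-g^TPg+\lambda\,\nabla_xJ^Tf.
\label{eq:identities}
\end{equation}
The Lyapunov equation for $\nabla_xf|_{\cR}$ provides a norm $\|\cdot\|_*$ on $\cR$ that depends smoothly on $z$. On compact subsets of $U$ it satisfies
\begin{equation}
\|f\|_*'\le(-c\lambda+C|z'|)\,\|f\|_*.
\label{eq:residual}
\end{equation}
Here and below, $|\cdot|$ is the Euclidean norm, $c$ and $C$ are positive constants that may change from line to line, and derivatives of norms are upper right derivatives.

By~\eqref{eq:S}, the motion of the states is governed by the kernel
\[
\ker\nabla_xf=\diag(x)K(v),\qquad K(v):=\ker\big(N\diag(v)Y^T\big),
\]
which has dimension $d$ on $U$. Steady state fluxes lie in $\ker N$, so we define
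\[
K_0=\{a\in\R^{n_x}\mid N\diag(v)Y^Ta=0\ \text{ for all } v\in\ker N\}.
\]
The condition is linear in $v$ and can be tested on a basis of $\ker N$. If a stable steady state exists, then $\dim K_0\le d$. We call the network \emph{toric} if $\dim K_0=d$.

To interpret this, note that $a\in K_0$ means that $\diag(Y^Ta)$ maps $\ker N$ into itself. Equivalently, the rescalings $x_i\mapsto e^{ta_i}x_i$ map positive steady states to steady states, for every $\theta$. A network is toric if these rescalings account for all steady states near a stable one with the same $\theta$. This is a local form of a well-studied property~\cite{PM,FH}. Weakly reversible networks of deficiency zero are toric with $K_0=\cR^\perp$~\cite{Feinberg}.

Two consequences will be used.
\begin{itemize}
\item[(G1)] In a toric network, $\ker\nabla_xf=\diag(x)K_0$ at every stable steady state. The quadratic forms
\[
\gamma_a(x)=\tfrac12\sum_i a_ix_i^2,\qquad a\in K_0,
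\]
thus satisfy $\nabla\gamma_a^T\hat S=0$ there. On the manifold of stable steady states, the optimiser conserves these weighted sums of \emph{squared} concentrations.
\item[(G2)] In a non-toric network, $K(v)$ is not a constant $d$-dimensional space on any non-empty open subset of $\ker N$. Otherwise this space would lie in $K_0$, by linearity in $v$.
\end{itemize}

\section{Optimisation with conservation laws}

In this section we prove the two halves of the dichotomy. The following condition is in force throughout.

\begin{assumption}
The network has a stable steady state, $P(\theta,x)$ is analytic, symmetric and positive definite, and $\lambda>0$.
\end{assumption}

We call a solution $z(r)$, $r\ge0$, of~\eqref{eq:flow} a \emph{regular run} if it is bounded and all its accumulation points are stable steady states. This sets aside failures caused by bifurcations or by escape to zero or infinity.

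\subsection{Analysis of toric networks.}

By (G1), the optimiser is an ordinary gradient flow on the level sets of the $\gamma_a$ within the steady state manifold. It remains to control the retraction. The last step of the proof is the known {\L}ojasiewicz argument for asymptotically autonomous systems~\cite{HT}.

\begin{theorem}\label{thm:toric}
Let the network be toric and let $J$ be analytic. Then every regular run converges to a single point.
\end{theorem}

\begin{proof}
After a shift of time, the run lies in a compact subset of $U$, and $f\to0$.

(i) \emph{The residual decays exponentially.} Since $J$ is bounded along the run, \eqref{eq:identities} gives $\int_0^r|g|^2=o(r)$. As $|z'|\le C(|g|+|f|)$, the Cauchy--Schwarz inequality yields $\int_0^r|z'|=o(r)$. By~\eqref{eq:residual}, $|f|\le Ce^{-\beta r}$ for some $\beta>0$.

(ii) \emph{The run approaches one level set.} Let $\gamma(x)\in\R^d$ collect the $\gamma_a$ for a basis of $K_0$. The map $f$ is a submersion onto $\cR$, and $\nabla\gamma_a^T\hat S$ vanishes on its zero set in $U$. Hence $\gamma'=O(|f|)$, and $\gamma=\gamma_\infty+O(e^{-\beta r})$ for some $\gamma_\infty$.

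Let $z^*=(\theta^*,x^*)$ be an accumulation point. By (G1), the derivative of $x\mapsto(f,\gamma)\in\cR\times\R^d$ is invertible at $z^*$. The equations $f=0$ and $\gamma=\gamma_\infty$ therefore have a local analytic solution $x=X(\theta)$. Its derivative solves the sensitivity equation and has image orthogonal to $\ker\nabla_xf$, so it equals $\hat S$. Put $\Phi(\theta)=J(\theta,X(\theta))$. Whenever the run is in a small ball around $z^*$, we have $x=X(\theta)+O(e^{-\beta r})$, and thus
\begin{equation}
J=\Phi(\theta)+O(e^{-\beta r}),\qquad g=\nabla\Phi(\theta)+O(e^{-\beta r}).
\label{eq:leaf}
\end{equation}

(iii) \emph{The run has finite length.} We have $J'\le-c|g|^2+C_0e^{-\beta r}$ with some $C_0>0$. So $J$ converges, necessarily to $\Phi(\theta^*)$. Define
\[
\mathcal E=J-\Phi(\theta^*)+\tfrac{2C_0}{\beta}e^{-\beta r},\qquad m=|g|+e^{-\beta r/2}.
\]
Then $\mathcal E'\le-cm^2$, the function $\mathcal E$ decreases to zero, and $|z'|\le Cm$. The {\L}ojasiewicz inequality~\cite{Loj} states that $|\Phi-\Phi(\theta^*)|^\alpha\le C|\nabla\Phi|$ near $\theta^*$, for some $\alpha\in[\frac12,1)$. With~\eqref{eq:leaf}, it gives $\mathcal E^\alpha\le Cm$ in a ball around $z^*$. In that ball,
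\[
|z'|\le-C\,(\mathcal E^{1-\alpha})'.
\]
Choose a time at which $|z-z^*|$ and $\mathcal E$ are both sufficiently small. From then on the run cannot leave the ball and has finite length.
\end{proof}

The limit satisfies $g=0$. It is thus a critical point of $J$ on a level set of $\gamma$, and it need not solve~\eqref{eq:problem}.

\subsection{Analysis of the drift along the non-identifiable set.}

We now fix a positive state $\bar x$ and a set $I$ of $s+1$ measured species, and consider
\begin{equation}
J(\theta,x)=\tfrac12\sum_{i\in I}w_i(\theta)\,(x_i-\bar x_i)^2=\tfrac12e^TWe.
\label{eq:wls}
\end{equation}
Here $e=E(x-\bar x)$, the matrix $E$ selects the entries in $I$, and $W=\diag(w_i)$. The weights are smooth and positive, and we write $\sigma_i=1/w_i$. Since $f$ is linear in $\theta$, the set
\[
\Theta=\{\theta\in\R^{n_\theta}\mid f(\theta,\bar x)=0\}
\]
is a linear space. Every $\theta$ in its positive part $\Theta_+$ fits the data exactly. We study the method near a compact set $\cA\subset\Theta_+$.

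\begin{assumption}\label{ass:line}
For every $\theta\in\cA$, the steady state $(\theta,\bar x)$ is stable, and the vectors in $\ker\nabla_xf(\theta,\bar x)$ that vanish outside $I$ form a line.
\end{assumption}

These vectors always form a space of dimension at least $d+(s+1)-n_x=1$. By semicontinuity, they form a line at all points near $\cA\times\{\bar x\}$. Let $a\in\R^I$ span this line. By~\eqref{eq:S}, the matrix $T=E\hat S$ satisfies $\ker T^T=\R a$. It thus has rank $s$, and $\ker T=\ker\hat S$. At $x=\bar x$ this kernel is $\Theta$.

Let $\Pi$ be the projection onto $\ker T$ that is orthogonal for the inner product $u^TP^{-1}\tilde u$. We define
\begin{equation}
\omega=\frac{\sum_{i\in I}a_i^2\,\nabla\sigma_i}{\sum_{i\in I}a_i^2\,\sigma_i},\qquad D=\Pi P\omega.
\label{eq:drift}
\end{equation}
Neither depends on the normalisation of $a$. At $x=\bar x$, the \emph{drift} $D$ is the vector field on $\Theta$ that is dual, in the metric $P^{-1}$, to the one-form $\omega|_\Theta$.

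\begin{assumption}\label{ass:trap}
We have $\cA=\{\theta\in\Theta_+\mid\chi_k(\theta)\le0\text{ for all }k\}$ for finitely many smooth functions $\chi_k$, and the set $\cA^\circ$ on which all $\chi_k$ are negative is non-empty. On $\cA$, the drift $D(\cdot,\bar x)$ has no zero, and $d\chi_k(D)<0$ wherever $\chi_k=0$.
\end{assumption}

In other words, $\cA$ traps the drift and contains none of its rest points. Under these two conditions the optimiser follows the drift forever.

\begin{theorem}\label{thm:drift}
Let Assumptions~\ref{ass:line} and~\ref{ass:trap} hold. For every $\lambda>0$, there is an open neighbourhood of $\cA^\circ\times\{\bar x\}$ in $\R^{n_\theta+n_x}$ such that, from Lebesgue-almost every start in it, the run is regular and
\begin{itemize}
\item[(a)] $c/r\le J\le C/r$ for large $r$, and $x(r)$ converges;
\item[(b)] $\theta'=J\,\big(D+O(J^{1/4})\big)$ for large $r$;
\item[(c)] $\theta(r)$ has no limit.
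\end{itemize}
\end{theorem}

\begin{proof}
Constants may depend on $\lambda$. Fix a compact neighbourhood of $\cA\times\{\bar x\}$ in $U$ on which $T$ has rank $s$. Let $\pi$ be the Euclidean projection onto $\Theta$. Let $\cN_\eta$ be the set of points in this neighbourhood with
\[
\pi\theta\in\cA,\qquad|x-\bar x|\le\eta,\qquad\|f\|_*\le\eta.
\]
The linear map $f(\cdot,\bar x)$ has kernel $\Theta$, so $|\theta-\pi\theta|\le C\eta$ on $\cN_\eta$. Thus $\cN_\eta$ shrinks to $\cA\times\{\bar x\}$ as $\eta\to0$. We take $\eta$ small. On $\cN_\eta$, the value $J$ is comparable to $|e|^2$ and is at most $C\eta^2$.

(i) \emph{Fast variables.} The gradient splits as
\[
g=T^TWe+q,\qquad q_j=\tfrac12e^T(\partial_{\theta_j}W)e=O(J).
\]
Put $h=T\theta'$. We have $\Pi PT^T=0$, and $T$ is injective on $\ker\Pi$. Together with $\ker T=\ker\hat S$, this gives
\begin{equation}
\theta'=-\Pi Pq+O(|h|),\qquad x'=O(|h|+|f|),\qquad|z'|\le C(|h|+J+|f|).
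\label{eq:speed}
\end{equation}
With $A=TPT^TW$, we have $h=-Ae-TPq$ and $e'=h+\lambda Ef$. Differentiation yields
\[
h'=-Ah+O(|f|+|e|\,|z'|)=-Ah+O\big(|f|+J^{1/2}|h|+J^{3/2}\big).
\]
The map $T^TW$ is injective on $\im T$, so $h^TWAh\ge c|h|^2$. Let $\|h\|^2=h^TWh$. Since $|z'|=O(\eta)$, we obtain from this and from~\eqref{eq:residual}
\begin{equation}
\|h\|'\le-c\|h\|+C\big(\|f\|_*+J^{3/2}\big),\qquad\|f\|_*'\le-c\|f\|_*.
\label{eq:fast}
\end{equation}

(ii) \emph{Slow motion.} Consider the set
\[
\cK=\{z\in\cN_\eta\mid J>0,\ \|h\|\le J^{5/4},\ \|f\|_*\le J^2\}.
\]
On $\cK$, \eqref{eq:speed} gives $g=O(J)$, and hence $T^TWe=O(J)$. The kernel of $T^TW$ is spanned by $b=W^{-1}a$. Taking $|a|=1$, we get $e=\zeta b+O(J)$ with a scalar $\zeta=O(J^{1/2})$. Therefore
\[
q_j=J\,\frac{b^T(\partial_{\theta_j}W)b}{b^TWb}+O(J^{3/2})=-J\omega_j+O(J^{3/2}).
\]
Inserting this in~\eqref{eq:speed} and~\eqref{eq:identities}, we find on $\cK$
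\begin{equation}
\theta'=J\big(D+O(J^{1/4})\big),\qquad x'=O(J^{5/4}),\qquad
J'=-J^2\big(D^TP^{-1}D+O(J^{1/4})\big).
\label{eq:slow}
\end{equation}
The drift is bounded away from zero on $\cN_\eta$, so $cJ^2\le-J'\le CJ^2$ on $\cK$.

(iii) \emph{Runs that reach $\cK$.} Suppose that a run is in $\cK$ at time $r_1$, with $|x(r_1)-\bar x|$ sufficiently small. We check that none of the conditions defining $\cK$ can be violated later.
\begin{itemize}
\item $J$ stays positive, since $J'\ge-CJ^2$.
\item If $\|h\|=J^{5/4}$, then $\|h\|'\le-cJ^{5/4}+CJ^{3/2}$, whereas $(J^{5/4})'\ge-CJ^{9/4}$. So $\|h\|-J^{5/4}$ strictly decreases.
\item If $\|f\|_*=J^2$, then $\|f\|_*'\le-cJ^2$, whereas $(J^2)'\ge-CJ^3$. Also, $\|f\|_*$ never increases.
\item If $\chi_k(\pi\theta)=0$, then $\chi_k(\pi\theta)$ strictly decreases, by~\eqref{eq:slow}, Assumption~\ref{ass:trap} and continuity.
\item The total displacement of $x$ is at most $C\int J^{5/4}\,dr\le C\int J^{-3/4}\,|dJ|\le CJ(r_1)^{1/4}$. So $|x-\bar x|$ stays below $\eta$.
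\end{itemize}
The run therefore remains in $\cK$. It is regular, and (a) and (b) follow. If $\theta$ converged, then $\theta'/J$ would tend to a non-zero value of $D$. This is impossible for bounded $\theta$, because $\int J\,dr=\infty$. Hence (c) holds.

(iv) \emph{Runs before they reach $\cK$.} Fix $\theta^0\in\cA^\circ$. On $\cN_\eta\setminus\cK$ we have $J^{5/4}\le\|h\|$ or $J^2\le\|f\|_*$. Consequently,
\[
J^{3/2}\le J^{1/4}\|h\|+\|f\|_*^{3/4},\qquad J\le\|h\|^{4/5}+\|f\|_*^{1/2}.
\]
The first inequality turns~\eqref{eq:fast} into $\|h\|'\le-c\|h\|+C\|f\|_*^{3/4}$. As long as the run stays in $\cN_\eta\setminus\cK$, the quantity $\|h\|+\|f\|_*^{3/4}$ is thus at most $Ce^{-cr}$ times its initial value. By the second inequality and~\eqref{eq:speed}, $J$ and $|z'|$ decay exponentially as well. The length of this part of the run tends to zero as the start tends to $(\theta^0,\bar x)$.

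A run starting close enough to $(\theta^0,\bar x)$ therefore either reaches $\cK$ at a point to which (iii) applies, or converges exponentially to a nearby point of $Z=\{f=0,\ e=0\}$.

(v) \emph{The second case has measure zero.} The map $(f,e)$ is a submersion onto $\cR\times\R^I$, so $Z$ is a manifold of equilibria of codimension $2s+1$. The linearisation at a point of $Z$ vanishes on the tangent space of $Z$. In the transverse directions it reads
\[
\delta f'=\lambda\nabla_xf\,\delta f,\qquad\delta e'=-A\,\delta e+\lambda E\,\delta f.
\]
The matrix $A$ is similar to a positive semidefinite matrix of rank $s$. So exactly $2s$ eigenvalues have negative real part, and all others are zero.

By the stable manifold theorem with parameters~\cite{HPS}, each of these equilibria has a local stable manifold of dimension $2s$. It contains the tail of every solution converging exponentially to that equilibrium, and it depends on the equilibrium in a $C^1$ manner. Locally, these manifolds fill a $C^1$ image of a manifold of dimension $\dim Z+2s=n_\theta+n_x-1$, which is a null set. The starts in the second case lie in countably many preimages of such sets under the flow at integer times. They form a null set.

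Taking the union of the neighbourhoods over $\theta^0\in\cA^\circ$ completes the proof.
\end{proof}

If the direction of $a$ is constant on $\Theta$, then $\omega$ is the gradient of $\log\sum_ia_i^2\sigma_i$, and Assumption~\ref{ass:trap} cannot hold. If the direction varies, $\omega$ can have circulation. The optimiser then reduces the part of the misfit that it cannot reach directly by moving the parameters around a loop, much as a car moves sideways when it is parked.

\subsection{Analysis of non-toric networks.}

We now show that every non-toric network admits such weights.

\begin{theorem}\label{thm:nontoric}
Let the network be non-toric, and let $(\theta^0,\bar x)$ be any stable steady state. There are a set $I$ of $s+1$ species, positive polynomial weights $w_i(\theta)$ and a set $\cA$ for which Assumptions~\ref{ass:line} and~\ref{ass:trap} hold. Hence, for every $\lambda>0$, almost every start in a non-empty open set yields a regular run with $J\to0$ along which $\theta$ has no limit.

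The weights can be chosen arbitrarily close to $1$ on any given compact set. The conclusion persists for all smooth positive weights sufficiently $C^1$-close to them near $\cA$, and for all data sufficiently close to $\bar x$.
\end{theorem}

\begin{proof}
(i) \emph{Measured species.} Choose a set $B$ of $d$ species such that $\ker\nabla_xf(\theta^0,\bar x)$ projects isomorphically onto $\R^B$. For $\theta$ in a small ball of $\Theta$ around $\theta^0$, the steady state $(\theta,\bar x)$ is stable and the same projection is an isomorphism. The kernel then has an analytic basis $a^{(j)}$, $j\in B$, projecting onto the unit vectors. At $x=\bar x$, the map $\theta\mapsto v$ is a linear isomorphism from $\Theta$ to $\ker N$. By (G2), some $a=a^{(j)}$ is not constant on the ball.

Let $I$ consist of $j$ and the $s$ species outside $B$. The kernel vectors vanishing outside $I$ are the multiples of $a$. So Assumption~\ref{ass:line} holds for every compact subset of the ball.

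(ii) \emph{Coordinates.} Put $p_l=a_l^2/|a|^2$. Since $a_j=1$, we have $a_l^2=p_l/p_j$, so some $p_i$ is not constant. Choose $\bar\theta$ in the ball with $dp_i(\bar\theta)\ne0$ on $\Theta$. The kernel is unchanged if $\theta$ is multiplied by a scalar, so $dp_i(\bar\theta)$ vanishes on the non-zero vector $\bar\theta$. Hence $\dim\Theta\ge2$.

Choose affine coordinates $\xi=(\xi_1,\xi_2,\xi_\perp)$ on $\Theta$, centred at $\bar\theta$ and orthonormal for $P^{-1}(\bar\theta,\bar x)$, such that
\[
p_i=p_i(\bar\theta)+\kappa\xi_1+O(|\xi|^2),\qquad\kappa>0.
\]
The block $\xi_\perp$ may be empty. We extend $\xi$ affinely to $\R^{n_\theta}$ and write $\rho^2=\xi_1^2+\xi_2^2$.

(iii) \emph{A rotating field.} For $\delta>0$, define the polynomials
\[
\psi=\frac{\rho^2}{2}-\frac{\rho^4}{4\delta^2}-\frac{|\xi_\perp|^2}{2}-\xi_1\xi_2-\frac{2p_i(\bar\theta)}{\kappa}\,\xi_2,
\qquad u_i=\psi+\frac{2\xi_2}{\kappa},\qquad u_l=\psi\quad(l\ne i).
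\]
As $\sum_lp_l=1$, we obtain on $\Theta$
\[
\sum_{l\in I}p_l\,du_l=\Big(1-\frac{\rho^2}{\delta^2}\Big)\rho\,d\rho+(\xi_1\,d\xi_2-\xi_2\,d\xi_1)-\xi_\perp^Td\xi_\perp+O(|\xi|^2).
\]
The error term does not depend on $\delta$. Let
\[
\cA=\{\theta\in\Theta\mid\delta/2\le\rho\le2\delta,\ |\xi_\perp|\le\delta\}.
\]
On $\cA$ the metric is the identity up to $O(\delta)$. With $\varphi$ the polar angle of $(\xi_1,\xi_2)$, the vector field dual to $\sum_lp_l\,du_l$ is therefore
\[
\dot\rho=(1-\rho^2/\delta^2)\rho+O(\delta^2),\qquad\dot\varphi=1+O(\delta),\qquad\dot\xi_\perp=-\xi_\perp+O(\delta^2).
\]
For small $\delta$, the set $\cA$ lies in the ball from (i), and this field has no zero in $\cA$ and points strictly inwards on each face. We fix such a $\delta$.

(iv) \emph{Weights.} Set $w_l=1-\varepsilon u_l+\varepsilon^2u_l^2$. These polynomials are at least $3/4$ everywhere, and they tend to $1$ on compact sets as $\varepsilon\to0$. By~\eqref{eq:drift},
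\[
\omega=\varepsilon\sum_{l\in I}p_l\nabla u_l+O(\varepsilon^2)\quad\text{on }\cA.
\]
So Assumption~\ref{ass:trap} holds for small $\varepsilon>0$.

Both assumptions consist of open conditions on a compact set, and they involve the weights only up to first derivatives. If $\bar x$ is perturbed, $\xi$ remains a coordinate system on the perturbed space $\Theta$, and we define $\cA$ by the same inequalities. This proves persistence.
\end{proof}

Theorems~\ref{thm:toric} and~\ref{thm:nontoric} together give the dichotomy: \emph{all regular runs converge for all analytic objective functions if and only if the network is toric.} The failure is not caused by a flat objective function. As $(x,v)$ are coordinates on the steady state manifold, \eqref{eq:wls} grows there locally like the squared distance from its zero set.

\section{Example 1: Conversion reaction with autocatalysis}

In this section we show that one additional reaction takes the first example of~\cite{FTH} across the dichotomy. We use the original method, in which $P$ is the identity.

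\subsection{Pathway model.}

Consider the reactions
\[
\mathrm A\xrightarrow{\theta_1}\mathrm B,\qquad \mathrm B\xrightarrow{\theta_2}\mathrm A,\qquad \mathrm A+\mathrm B\xrightarrow{\theta_3}2\,\mathrm B,
\]
with $f=(-1,1)^T(\theta_1x_1-\theta_2x_2+\theta_3x_1x_2)$.

Without the third reaction the network is toric, with $K_0=\R(1,1)$. A run starting at a steady state then conserves $x_1^2+x_2^2$, although the model conserves $x_1+x_2$. It cannot fit data whose Euclidean norm differs from that of the initial state.

\subsection{Parameter estimation problem.}

We keep all three reactions and measure both species, with $\bar x=(1,1)$. Then $\Theta=\{\theta_2=\theta_1+\theta_3\}$. On $\Theta_+$, the Jacobian $\nabla_xf$ has the non-zero eigenvalue $-\theta_1-\theta_2$ and the kernel vector $a=(\theta_1,\theta_2)$. So the network is not toric, and Assumption~\ref{ass:line} holds. Put
\[
t=\theta_2^2/\theta_1^2,\qquad\xi_1=t-4,\qquad\xi_2=\theta_1-4,\qquad\rho^2=\xi_1^2+\xi_2^2,
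\]
and let $\cA=\{\theta\in\Theta_+\mid\frac12\le\rho\le\frac32\}$. Near $\cA$, we choose the inverse weights
\[
\sigma_1=20-8\xi_2-\xi_1\xi_2-2(1-\rho^2)^2,\qquad\sigma_2=4+2\xi_2.
\]
Both are at least $1$ on $\cA$.

\subsection{Non-convergence of the estimates.}

By~\eqref{eq:drift}, $\omega|_\Theta$ is a positive multiple of
\[
d\sigma_1+t\,d\sigma_2=(\xi_1\,d\xi_2-\xi_2\,d\xi_1)+8(1-\rho^2)\rho\,d\rho,
\]
which has no zero in $\cA$. The Euclidean metric on $\Theta$ is $2d\theta_1^2-2d\theta_1d\theta_2+2d\theta_2^2$. In the coordinates $(\xi_1,\xi_2)$, its dual is
\[
H=\frac13\begin{pmatrix}2k^2(t-\sqrt t+1)&k(1-2\sqrt t)\\ k(1-2\sqrt t)&2\end{pmatrix},\qquad k=\frac{2\sqrt t}{\theta_1}.
\]
Let $\nu=(\xi_1,\xi_2)^T/\rho$ and $\tau=(-\xi_2,\xi_1)^T/\rho$. Then $d\rho(D)$ has the sign of $8(1-\rho^2)+\nu^TH\tau/\nu^TH\nu$. On $\cA$ we have $t,\theta_1\in[2.5,5.5]$, so $k\in[\frac12,2]$ and $t-\sqrt t+1\le4.2$. Hence
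\[
\frac{|\nu^TH\tau|}{\nu^TH\nu}\le\frac{\tr H}{2\sqrt{\det H}}=\frac{1/k+k(t-\sqrt t+1)}{\sqrt3}<6.
\]
The first inequality follows from $(\nu^TH\nu)\tr H\ge\det H+(\nu^TH\tau)^2$. The term $8(1-\rho^2)$ equals $6$ at $\rho=\frac12$ and $-10$ at $\rho=\frac32$, so the drift points inwards on both boundary curves.

Theorem~\ref{thm:drift} applies. For every $\lambda>0$ and almost every start sufficiently near a point of $\cA^\circ\times\{\bar x\}$, the concentrations converge to the data while the rate constants have no limit.

\section{Example 2: Reaction cycles}

In larger networks the drift need not resemble a gradient field in any way. We exhibit a family in which it is arbitrary up to a change of time.

\subsection{Pathway model.}

For $n\ge2$, with indices taken modulo $n$, consider
\[
\mathrm X_i\xrightarrow{\alpha_i}\mathrm X_{i+1}\quad(1\le i\le n),\qquad
2\,\mathrm X_i\xrightarrow{\beta_i}\mathrm X_i+\mathrm X_{i+1}\quad(2\le i\le n).
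\]
We set $\beta_1=0$. Then $f_i=\phi_{i-1}-\phi_i$ with $\phi_i=\alpha_ix_i+\beta_ix_i^2$, and $s=n-1$. The Jacobian is irreducible, has non-negative off-diagonal entries and has zero column sums. By the Perron--Frobenius theorem, every positive steady state is stable.

\subsection{Parameter estimation problem.}

We measure all species, with $\bar x=(1,\dots,1)$. The space $\Theta$ is given by $\alpha_i+\beta_i=\alpha_1$ and has dimension $n$. The kernel vector has entries $a_i=1/(\alpha_1+\beta_i)$. The function $\alpha_1$ and the ratios $t_i=a_i^2/a_1^2$, $2\le i\le n$, are coordinates which identify $\Theta_+$ with $(0,\infty)\times(\frac14,1)^{n-1}$.

\subsection{Realisation of arbitrary drifts.}

\begin{theorem}
For this problem, let $V$ be any smooth vector field on $\Theta_+$ and let $\cA\subset\Theta_+$ be compact. There are smooth positive weights such that, on $\cA$, the drift is $V$ times a positive function.

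In particular, there are weights such that, for every $\lambda>0$ and almost every start in a non-empty open set, the accumulation points of $\theta(r)$ form a torus of dimension $n-1$.
\end{theorem}

\begin{proof}
Let $\omega_0$ be the one-form dual to $V$. Integrating its $d\alpha_1$ coefficient in $\alpha_1$, we write $\omega_0=d\psi+\sum_{i\ge2}u_i\,dt_i$ with smooth $\psi$ and $u_i$. Put
\[
\sigma_1=M+\psi+\sum_{i\ge2}t_iu_i,\qquad\sigma_i=M-u_i\quad(i\ge2),
\]
where the constant $M$ makes these functions positive on $\cA$. We extend them from a neighbourhood of $\cA$ in $\Theta$ to smooth positive functions of $\theta$. Then $d\sigma_1+\sum_{i\ge2}t_i\,d\sigma_i=\omega_0$ on $\cA$, and~\eqref{eq:drift} gives the first claim.

For the second claim, embed $\cA=\mathbb T^{n-1}\times[-1,1]$ in $\Theta_+$. Choose $V$ to generate a linear flow with rationally independent frequencies on the first factor, and $\dot y=-y$ on the second. Theorem~\ref{thm:drift} applies. As all species are measured, $x\to\bar x$, and the distance from $\theta$ to $\Theta$ tends to zero. In the time $\int J\,dr$, which tends to infinity, the projection $\pi\theta$ moves with velocity $D(\pi\theta,\bar x)+o(1)$. By Gronwall's inequality, its accumulation set is invariant under the flow of $D$ in both time directions. The only non-empty compact invariant subset of $\cA$ is $\mathbb T^{n-1}\times\{0\}$.
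\end{proof}

\section{Discussion and Outlook}

The pseudoinverse allows the method of~\cite{FTH} to be run on models with conservation laws, but it changes the geometry of the problem. In toric networks, the optimiser conserves quadratic forms on the steady state manifold. Its regular runs converge for analytic objective functions, though possibly not to an optimum. In every non-toric network with a stable steady state, the optimiser can approach the optimal value and still never select an optimiser. Increasing the retraction factor does not remove the set of failing starts.

The failure may be hard to notice in a simulation. By Theorem~\ref{thm:drift}, the speed of a failing run is of order $1/r$. A stopping rule based on small velocities, as used in~\cite{FTH}, is therefore always triggered, although the remaining path has infinite length. The remedy is to eliminate the conservation laws and to treat unknown totals as parameters. The Jacobian is then invertible at stable steady states, and the proof of Theorem~\ref{thm:toric} applies without the functions $\gamma_a$.

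Two questions remain open. Our counterexamples need weights that depend on the parameters, if only slightly. For constant weights the drift~\eqref{eq:drift} vanishes, and we do not know whether regular runs in non-toric networks always converge. Furthermore, we assumed that all rate constants are estimated independently. If some are known, or shared between experiments, the boundary between convergence and non-convergence may lie elsewhere.

\end{document}
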